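# Asymptotically Optimal Speedup for Global Scheduling of Implicit-Deadline Sporadic Tasks with One Critical Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speedup factor of a locking protocol says how much faster its processors must be for it to handle every feasible task set. For implicit-deadline sporadic tasks with one critical section per job on $M$ identical processors, the best factor known to us for an efficient protocol is $6$. The dependency graph approach reaches $2+\varepsilon$, but only when all tasks have the same period and are released together. We reach $2+\varepsilon$ for sporadic tasks with arbitrary periods and any number of semaphores, under global preemptive scheduling, provided that $M$ exceeds a threshold polynomial in $1/\varepsilon$. For fixed $\varepsilon$, the protocol is computed in polynomial time, whatever the hyperperiod. Against a clairvoyant scheduler, no online protocol has a factor below $2$ for any $M$, so the result is optimal as $M$ grows.

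## 1 Introduction

Real-time tasks that share data protect it with semaphores, and a job that holds a semaphore can delay more urgent jobs. On one processor, ceiling protocols keep this delay under control [1]. On a multiprocessor, a protocol must decide both who gets each semaphore and who gets the processors. Brandenburg's survey [2] describes many protocols and notes that the known speedup guarantees are large, even when each job has only one critical section.

For sporadic tasks in that setting, Andersson and Easwaran [3] obtained the factor $12(1+3z/(4M))$ for $z$ semaphores. Huang et al. [4] obtained $11-6/(M+1)$ with resource-oriented partitioning, and von der Brüggen et al. [5] improved this to $6$. Agrawal et al. [6] obtained $6$ for a variant of earliest-deadline-first (EDF) scheduling with non-preemptive critical sections. They also proved lower bounds for non-clairvoyant schedulers.

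Chen et al. [7] took a different route. Their dependency graph approach fixes the order of the critical sections offline, using algorithms for the single-machine problem $1|r_j|L_{\max}$. It has factor $2+\varepsilon$ for frame-based tasks, which share one period and one release time. Its extensions to periodic tasks unroll the hyperperiod [8], [9]. They need the release times in advance, and their tables can be exponentially long. This leaves three questions:

- *What is the smallest speedup factor when release times are unknown?*
- *Can it be reached in polynomial time?*
- *Must a protocol sometimes withhold a free semaphore?*

**Contribution:** For implicit-deadline sporadic tasks with one critical section per job, we prove the following.

- Our main result is a protocol with speedup factor $2+\varepsilon$ whenever $M\ge c\,\varepsilon^{-40}$, where $c$ is an absolute constant. It is computed in polynomial time for fixed $\varepsilon$ (Theorem 1). The threshold does not depend on the number of tasks, the number of semaphores, or the periods.
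- If computation time is ignored, the optimal factor against a clairvoyant scheduler is exactly $2$ for every $M$ (Theorem 2). This short argument identifies the target for Theorem 1.
- A protocol that always grants a free semaphore immediately has no bounded speedup factor (Theorem 3).

Theorem 1 is a theoretical result. Its constants are very large, and it uses migration and preempts lock holders. The protocols in [4], [5] are simpler, migrate less, and apply to every $M$.

We take the use of $1|r_j|L_{\max}$ from [7] and the polling of sporadic tasks from Mok [10]. We also use standard tools: the shifting argument [11], linear grouping [12], rounding of a vertex of a linear program [13], and pessimistic estimators [14].

## 2 System Model

### 2.1 Task Model

A job of task $\tau_i$ executes three sections in order:

- a non-critical *head* of length $C_{i,1}\ge0$;
- a *critical section* of length $A_i>0$, guarded by a binary semaphore that is fixed for the task;
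- a non-critical *tail* of length $C_{i,2}\ge0$.

Releases of $\tau_i$ are at least $T_i$ apart, and a job released at $r$ is due at $r+T_i$. Its critical section must therefore lie in its *critical window* $[r+C_{i,1},\,r+T_i-C_{i,2}]$. We write $C_i=C_{i,1}+C_{i,2}$ and $U_i=(C_i+A_i)/T_i$. All parameters are rational.

A task that needs no semaphore can be given a private one. A section that finishes early is padded with idle time, so no timing anomaly arises.

### 2.2 Scheduling Strategies

Scheduling is global and preemptive, and a job runs on at most one processor at a time. A preempted critical section keeps its semaphore and cannot be aborted.

A task set is *feasible* if every finite legal release sequence has a schedule on $M$ unit-speed processors that meets all deadlines. This schedule may depend on the whole sequence. A *protocol* is a deterministic online scheduler. It knows the task parameters but learns of a release only when it happens.

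### 2.3 Scheduling Theory

We use two published results.

- **McNaughton [15].** Independent sequential pieces of work can be executed preemptively in time $t$ on $M$ processors of speed $s$ if each has length at most $st$ and their total length is at most $Mst$.
- **Hall and Shmoys [16].** Consider non-preemptive jobs on one machine with release times and delivery times $q_j\ge0$. The maximum of completion time plus $q_j$ can be minimized within a factor $1+\delta$, in time polynomial in the input times a function of $\delta$.

A *request* has a length and a *window*, which runs from its release to its deadline. Whenever the machine is free, non-preemptive EDF starts a released request with the earliest deadline. The next lemma is the usual busy-interval argument [17].

**Lemma 1.** *Suppose non-preemptive EDF starts at time $t_0$ on a free machine of speed $\rho$ and misses a deadline $d>t_0$. Then there is an interval $I=[x,d]$ with $x\ge t_0$ such that the following requests have total length greater than $\rho|I|$:*

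- *the requests with deadline at most $d$ that are released in $I$, or earlier if $x=t_0$ (there is at least one);*
- *if $x>t_0$, at most one* blocker, *which is released before $x$ and due after $d$.*

*Proof.* Let $x\ge t_0$ be the earliest time such that, throughout $[x,d)$, some request with deadline at most $d$ is released and unfinished. The machine is busy during $I$ and starts only requests of the first kind. At most one other request is running at $x$. Some of this work remains at $d$. ∎

### 2.4 Approximation Metrics

A method has *speedup factor* $s$ if, for every feasible task set, it gives a protocol that meets all deadlines on $M$ processors of speed $s$. The benchmark is clairvoyant. Our upper bounds therefore also hold against the best online protocol. The lower bound in Theorem 2 is specific to the clairvoyant benchmark.

**Theorem 1.** *There are a constant $c$ and a function $f$ such that the following holds for all $\varepsilon\in(0,1]$ and $M\ge c\,\varepsilon^{-40}$. Given a task set as in Section 2.1, a deterministic algorithm either correctly reports that it is infeasible, or outputs a global preemptive protocol that meets all deadlines on $M$ processors of speed $2+\varepsilon$.*

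*The algorithm takes time $f(\varepsilon)$ times a polynomial in the input length. The protocol is invoked every $\Theta(\varepsilon\min_iT_i)$ time units, and the same bound holds for the number of arithmetic operations per invocation.*

## 3 Reservation Approach for Multiprocessor Synchronization

The algorithm has two steps. First, each semaphore receives an online plan for its own tasks and a periodic reservation of processor capacity. The reservation does not depend on the releases. Second, the reservations are shifted in time so that they fit on the $M$ processors.

**Conventions.** We take $\varepsilon$ to be a sufficiently small power of $1/2$, and $O(\cdot)$ hides absolute constants. Let $\rho=1+c_1\varepsilon$ for a sufficiently large constant $c_1$.

We construct the protocol for a *stretched* system. It has the same execution times, but $\tau_i$ has minimum inter-arrival time and relative deadline $(2+c_2\varepsilon)T_i$. We will finish every job within $(2+O(\varepsilon))T_i$, with a hidden constant independent of $c_2$. We choose $c_2$ above that constant, so by induction a task never has two unfinished jobs. Speed $1+O(\varepsilon)$ for the stretched system corresponds to speed $2+O(\varepsilon)$ for the original one. The word *feasible* always refers to the original system.

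Here and in Section 5, we fix a semaphore and consider only its tasks. Put
$$\lambda=\min_iT_i,\qquad U=\sum_iU_i,\qquad V=\sum_iA_i/T_i .$$

**Lemma 2.** *Suppose the task set is feasible.*

*(a) The utilization of the whole task set is at most $M$. Moreover, $V\le1$, and $U_j\le1$ and $A_j\le2\lambda$ for all $j$.*

*(b) Release some tasks other than $\tau_j$ periodically, with periods at least $T_i$ and any phases. Suppose every interval of length $t$ contains the critical windows of sections of total length at least $\Delta>0$. Then $A_j+\Delta\le t$.*

*Proof.* For (b), add one job of $\tau_j$ and truncate the periodic releases far from it. Let $J$ be the interval during which this job holds the semaphore in a feasible schedule. No critical window of another job lies in $J$, so $|J|<t$. An interval of length $t$ containing $J$ contains disjoint executions of total length at least $A_j+\Delta$.

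The utilization bounds follow from synchronous releases over one hyperperiod. If $T_j=\lambda$, then $A_j\le\lambda$. Otherwise, apply (b) to a task of period $\lambda$ with $t=2\lambda$. ∎

The algorithm first checks (a) and reports infeasibility if it fails.

Let $g$ be the power of two in $(\varepsilon\lambda/2,\varepsilon\lambda]$. The *slots* of the semaphore are the intervals $[qg,(q+1)g)$ for integers $q$.

**Definition 1.** A *plan* names a set of *threads* at the start of each slot, using only the releases seen so far. A thread is a list of pieces of sections, of total length at most $\rho g$. Within a slot, no job occurs in two threads, and all pieces of critical sections are in one thread. Executing the threads slot by slot must respect mutual exclusion and the order within each job. It must finish each job of $\tau_i$ within $(2+O(\varepsilon))T_i$.

**Definition 2.** A *profile* is a nonnegative function of time that is constant on slots and whose period is a power of two, at least $g$. Its mean is written $\overline X$. A constant $R$ and profiles $X_v$ *cover* a plan if the threads of each slot have total length at most $g(R+\sum_vX_v)$, evaluated in that slot. The *cost* of the cover is $R+\sum_v\overline{X_v}$.

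It is often easier to describe a plan in continuous time.

**Lemma 3.** *Suppose an online rule executes the jobs legally on any number of processors, each job at rate at most $\rho$ and within time $(2+O(\varepsilon))T_i$. Postpone the head work of each slot by one slot, the critical work by two, and the tail work by three. The result is a plan.*

*Proof.* Each piece of a head or tail forms a thread. The critical work forms one thread, in its original order. All this work is known when its new slot begins. The three sections of a job now occupy disjoint sets of slots in the correct order, and the job finishes at most $4g$ later. ∎

If a task's heads and tails run at rate at most $x$, then the constant $x$ covers them after postponement, since a slot contains work of at most one of them.

We use two ways of running the head and tail of a job released at $r$.

- A **steady** job runs them at rate $C_i/T_i$. Together they take time at most $T_i$.
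- A **prompt** job runs them at rate $x_i=\min\{1,C_i/(\varepsilon T_i)\}$, which prolongs each by at most $\varepsilon T_i$. The head starts at $r$. The critical section is a request with window
$$[\,r+\varepsilon T_i+C_{i,1},\ r+(2+3\varepsilon)T_i-C_{i,2}\,],$$
and the tail starts when this window ends.

Prompt windows have length at least $2T_i-C_i$ and start at least $2T_i$ apart. An interval of length $t$ therefore contains at most
$$n_i(t)=\left\lfloor\frac{t+C_i}{2T_i}\right\rfloor\le\frac{t}{T_i}\tag{1}$$
of them. The inequality holds because $n_i(t)\ge1$ implies $t\ge T_i\ge C_i$.

If $\tau_i$ is instead released with period $T_i$, every interval of length $t$ contains at least $\lfloor(t+C_i)/T_i\rfloor-1\ge2n_i(t)-1$ critical windows. Hence
$$\text{every interval of length $t$ contains at least $n_i(t)$ critical windows of $\tau_i$.}\tag{2}$$

## 4 The Optimal Factor and Lower Bounds

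**Theorem 2.** *For every $M$, every feasible task set has a protocol at speed $2$, possibly of exponential size. For every $s<2$, some task set that is feasible on one processor has no protocol at speed $s$ on any number of processors.*

*Proof.* Take a feasible schedule for synchronous periodic releases over one hyperperiod, and repeat it at speed $2$. It serves $\tau_i$ once in every interval $[kT_i/2,(k+1)T_i/2]$. A job released at $r$ uses the first such interval that starts at or after $r$. That interval ends before $r+T_i$, and different jobs use different intervals.

For the lower bound, take two tasks on one semaphore, without heads or tails. Let $(A_1,T_1)=(\theta,1)$ and $(A_2,T_2)=(2-2\theta,4)$ for a small $\theta>0$.

To see feasibility, run jobs of $\tau_1$ on release by default, and consider a job of $\tau_2$ released at $r$. If $\tau_1$ has no release in $[r,r+2]$, run the job in $[r+\theta,r+2-\theta]$. Otherwise, let $y\in[r,r+2]$ be such a release, and run the job in $[y+\theta,y+2-\theta]$. Only the next job of $\tau_1$ can be delayed. If it is, it finishes at $y+2\le r+4$, which meets its deadline.

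Against a protocol, release $\tau_2$, wait until it takes the semaphore, and release $\tau_1$ an arbitrarily short time later. Meeting the deadline of $\tau_1$ forces $s\ge2-\theta$. ∎

**Theorem 3.** *For all $M$ and $s$, some task set that is feasible on one processor defeats every protocol on $M$ processors of speed $s$ that grants a free semaphore as soon as a job is ready for it.*

*Proof.* Take $z>4sM$ semaphores. Each has two tasks without heads or tails, with $(A,T)=(1/2,2z)$ and $(1/(4z),1)$. The total utilization is $1/2$. Since $t/2+1/2\le t$ for $t\ge1$, Lemma 1 shows that the set is feasible on one processor.

Release the long tasks at time $0$, so that they take all the semaphores. Release the short tasks at time $1$. All long sections must then finish by time $2$, which requires $z/2\le2sM$. ∎

## 5 Algorithms to Construct Plans

A semaphore is *heavy* if $U\ge\varepsilon^{-12}$, *light* if $U\le\varepsilon^5$, and *moderate* otherwise. In each case we obtain a cover of cost $(1+O(\varepsilon))U$.

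### 5.1 Heavy Semaphores

A heavy semaphore can afford a bounded number of extra processors. We poll most of its short-period tasks at evenly spread phases. Their demand then looks the same at all times, so a clairvoyant scheduler gains almost nothing by choosing when to run a long critical section.

**Lemma 4.** *For a heavy semaphore, we can either prove infeasibility or find a plan covered by a constant $R\le(1+O(\varepsilon))U$.*

*Proof.* **Phases.** Tasks with $T_i>\lambda/\varepsilon$ are steady, with a request window of length $T_i$ between head and tail. Among the other tasks, those with $A_i>\varepsilon^{10}\lambda$ are prompt. There are at most $\varepsilon^{-11}$ of them because $V\le1$.

Each remaining task has a *type*
$$(P,\alpha,\beta)=\big(\lceil T_i/g\rceil,\ \lfloor C_{i,1}/g\rfloor,\ \lfloor C_{i,2}/g\rfloor\big).$$
Here $\alpha+\beta<P=O(\varepsilon^{-2})$, so there are $O(\varepsilon^{-6})$ types. If a type has at most $4P^2$ tasks, make them prompt.

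Otherwise, assign its tasks fractionally to $P$ phases, so that each phase receives exactly a $1/P$ share of the sum of the vectors $(1,C_{i,1},A_i,C_{i,2})$. The uniform assignment does this. Besides the assignment constraints there are $4P$ equations, so a vertex solution splits at most $4P$ tasks. Make the split tasks prompt, and call the others *staggered*.

Every phase keeps a staggered task. Let $a>0$ be the smallest sum of the $A_i$ over the staggered tasks of one phase. In every phase of the type, this sum is at most $a+4P\varepsilon^{10}\lambda$.

**Rule.** A staggered job released at $r$ takes the first integer $m$ that is congruent to its phase modulo $P$ and satisfies $(m-1)g\ge r$. Its request window is
$$[(m+\alpha)g,\ (m+P-\beta+1)g].$$
Its head runs uniformly in the $\alpha+1$ preceding slots, and its tail in the $\beta+1$ following slots. It finishes within $2T_i+5g$. All requests are served by non-preemptive EDF at speed $\rho$.

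**Cost.** At any time, the heads of a type use rate at most $\sum C_{i,1}/(Pg)\le\sum C_{i,1}/T_i$, summed over the type. The analogous bound holds for tails. There are $O(\varepsilon^{-11})$ prompt tasks. Hence $R=U+O(\varepsilon^{-11})$ covers the plan given by Lemma 3.

**Deadlines.** For each type, put $k(t)=\max\{0,\lfloor t/g\rfloor-(P-\alpha-\beta)\}$. An interval of length $t$ contains request windows for at most $k(t)$ values of $m$.

Now release each staggered task at all times $mg$ of its phase. Its critical windows lie in $[(m+\alpha)g,(m+P-\beta)g]$. Every interval of length $t$ contains these for at least $k(t)$ values of $m$. Define
$$\Delta_j(t)=\sum_{\text{prompt }i\ne j}n_i(t)A_i+\sum_{\text{staggered types}}k(t)\,a .$$
By (2) and Lemma 2(b), feasibility implies, for every task $\tau_j$ that is not staggered,
$$\Delta_j(t)>0\ \Longrightarrow\ A_j+\Delta_j(t)\le t.\tag{3}$$
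The algorithm checks (3) at the steps of $\Delta_j$ below $\lambda/\varepsilon$.

Suppose a deadline is missed. Apply Lemma 1 with $t_0$ before all releases, and let $t=|I|\ge g$. Counting each phase with $a$ instead of its true sum causes an error of
$$O(\varepsilon^{-6})\cdot(t/g)\cdot O(\varepsilon^8\lambda)=O(\varepsilon)t .$$
By (1), the requests with windows in $I$ thus have total length at most $Vt+O(\varepsilon)t$.

This is a contradiction unless there is a blocker, say of $\tau_j$, with $A_j>\varepsilon^{10}\lambda$, and $t<\lambda/\varepsilon$. Indeed, in every other case the blocker has length $O(\varepsilon)t$.

In the remaining case, $\tau_j$ is not staggered, and $I$ contains no steady window and no window of $\tau_j$. Thus $\Delta_j(t)>0$. By (3), the total including the blocker is at most $t+O(\varepsilon)t\le\rho t$, again a contradiction. ∎

### 5.2 Moderate Semaphores

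Here we cannot afford to run all jobs promptly. We use precomputed tables most of the time and join them by short phases of EDF. These phases allow unrelated pieces of a feasible schedule to follow one another, which removes the need for a hyperperiod.

**Lemma 5.** *For a moderate semaphore, we can either prove infeasibility or find a plan covered by a constant and one profile, at cost $(1+O(\varepsilon))U$. The profile has values $O(\varepsilon^{-13})$ and a period of $\exp(O(\varepsilon^{-25}))$ slots. Plan and profile can be shifted together by any multiple of $g$.*

*Proof.* **Step 1: Time scales.** Let $\Lambda_0$ be the power of two in $[\lambda/\varepsilon^2,2\lambda/\varepsilon^2)$. Consider the values $\Lambda=\varepsilon^{-10k}\Lambda_0$ with $0\le k<\varepsilon^{-24}$. Since $U<\varepsilon^{-12}$, we can choose one for which the tasks with $\Lambda<T_i\le\varepsilon^{-10}\Lambda$ have total utilization at most $\varepsilon^{12}$.

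Call these tasks *intermediate*. Call those with $T_i\le\Lambda$ *fast*, and the rest *slow*. Then
$$\sum_{\text{fast}}A_i\le\Lambda,\qquad\sum_{\text{intermediate}}A_i\le\varepsilon^2\Lambda.\tag{4}$$

Divide the whole time axis into *cycles* of length $H=\varepsilon^{-9}\Lambda$. A cycle has $Q=\varepsilon^{-3}$ *blocks* of length $B=\varepsilon^{-6}\Lambda-40\Lambda$, each followed by a *gap* of length $40\Lambda$. From the start of each block, every fast or intermediate task has $\lfloor B/T_i\rfloor$ consecutive *frames* of length $T_i$.

**Step 2: Servers for slow tasks.** Classify the slow tasks with $A_j>\varepsilon\lambda$ by the value of $A_j$ rounded down to a multiple of $\varepsilon^2\lambda$. This gives classes $1,\dots,L$ with $L\le2\varepsilon^{-2}$. The other slow tasks form class $0$, sorted by decreasing $A_j$.

Cut each class into consecutive groups, closing a group when its sum of $1/T_j$ reaches $(1+6\varepsilon)/H$. Since $T_j>H/\varepsilon$, this sum never exceeds $(1+7\varepsilon)/H$.

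Each group gets a *server*. In classes $1,\dots,L$, its length is the rounded value. In class $0$, its length is the largest $A_j$ of the group. Every section of the group fits into its server at speed $1+\varepsilon$.

Let $\nu_\ell=\sum1/T_j$ over class $\ell\ge1$, and let $\nu_0=\sum A_j/T_j$ over class $0$. Then:

- Class $\ell\ge1$ has at most $H\nu_\ell/(1+6\varepsilon)+1$ servers.
- The servers of class $0$ have total length at most $H\nu_0/(1+6\varepsilon)+\varepsilon\lambda$. This holds because each server but the first is no longer than any section of the preceding group.

**Step 3: The table.** Form an instance of $1|r_j|L_{\max}$ with $Q$ blocks that start $B+\Lambda$ apart. A frame $[w,w+T_i]$ contributes a job of length $A_i$ with window $[w+C_{i,1},w+T_i-C_{i,2}]$. A server contributes a job with window $[0,Q(B+\Lambda)]$.

We claim that if the task set is feasible, this instance has a schedule with lateness at most $\varepsilon\lambda$.

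Consider many blocks placed back to back. Release the fast and intermediate tasks at the starts of their frames, and the slow tasks periodically. In a feasible schedule, let each critical section run without interruption from the moment it takes the semaphore. This gives a single-machine schedule that respects all critical windows.

Assign each slow section to the block in which it starts. Describe a block by a vector with $L+1$ entries: its total length of class $0$ sections, and its number of sections of each other class. With enough blocks, the average vector is at least $(1-\varepsilon)B\nu$.

By Carathéodory's theorem, this average is a convex combination of at most $L+2$ block vectors. Take $\lceil\omega(Q-L-2)\rceil$ copies of a block of weight $\omega$, and add arbitrary blocks to reach $Q$. Their vectors sum to at least
$$(Q-L-2)(1-\varepsilon)B\nu\ \ge\ (1-5\varepsilon)H\nu\ \ge\ \frac{H\nu}{1+6\varepsilon}.$$

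Start these blocks $B+\Lambda$ apart. All sections of a block end by offset $B+2\lambda$. In the free time after $L+1$ of the blocks, add one section of each class $\ell\ge1$ and one section of class $0$ of length $\varepsilon\lambda$. Every server of a class $\ell\ge1$ can now replace a section of its class.

For class $0$, lay the sections end to end on an auxiliary axis, in time order. Lay the servers end to end on the same axis. Replace each section by the servers that start within it. Any consecutive run of sections grows by at most $\varepsilon\lambda$. Keeping the order on the machine therefore delays each job by at most $\varepsilon\lambda$. Deleting the unused slow sections proves the claim.

We now apply the algorithm of Hall and Shmoys, with $q_j$ equal to $H$ minus the deadline and $\delta=\varepsilon\lambda/(2H)$. If the resulting lateness exceeds $2\varepsilon\lambda$, the claim proves infeasibility. Otherwise, we copy each block of the result to its place in the cycle.

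The execution interval of a frame's job is called its *seat*. A server keeps its position if it lies between offsets $6\Lambda$ and $B-8\Lambda$ of a block. Every other server is *displaced* to the adjacent gap, taken cyclically. The servers displaced to one gap have total length at most $15\Lambda+5\lambda$. The sections they can serve have total length at most $16\Lambda$.

**Step 4: The online rule.** A fast or intermediate job released at $r$ owns the seat of the frame of its task that starts in $[r+\varepsilon T_i,\,r+(1+\varepsilon)T_i)$, if there is one. Different jobs own different seats. If a job has no seat, then
$$[r+\varepsilon T_i,\ r+(2+\varepsilon)T_i]\ \text{ meets the interior of a gap.}\tag{5}$$
The jobs are handled as follows, where $[e,s]$ ranges over the gaps.

- *Fast jobs* released in $[e-11\Lambda,s+6\Lambda]$ are prompt. If such a job has a seat, the seat lies in its request window.
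- *Other fast jobs* have seats by (5). For the frame $[w,w+T_i]$, the head runs at rate $x_i$ and ends at $w+C_{i,1}$, so it starts no earlier than $r$. The tail runs at rate $x_i$ from $w+T_i-C_{i,2}+2\varepsilon\lambda$.
- *Intermediate jobs* run their heads at rate $x_i$ within $[r,r+\varepsilon T_i]$. The request is released at the start of the seat. If there is no seat, it is released at the first point of the interval in (5) that lies in a gap. It is due $\varepsilon\Lambda$ later, and the tail then runs at rate $x_i$.
- *Slow jobs* are steady. After the head, a job waits to be picked by its server during a *pickup window* of length $w_j=(1+7\varepsilon)T_j$. Its tail starts $40\Lambda$ after that window ends.

A server is activated once per cycle, at its table position or, if displaced, at the time $e$ of its gap. It picks the waiting job of its group whose pickup window ends first. If the server is displaced, this job becomes a request with window $[e,s]$.

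Each group satisfies $\sum1/w_j\le1/H$. An interval of length $t$ thus contains at most $\sum\lfloor t/w_j\rfloor\le\lfloor t/H\rfloor$ pickup windows of the group, and at least $\lfloor t/H\rfloor$ activations. By the standard EDF argument for unit jobs, every slow job is picked in time.

The semaphore normally follows the table, and a seat or server with no unserved job stays idle. Around the gap $[e,s]$, it runs non-preemptive EDF at speed $\rho$ from $t_0$ to $t_1$, where:

- $t_0$ is the first time at or after $e-8\Lambda$ that is not interior to a table interval, so $t_0\le e-7\Lambda$;
- $t_1$ is the first time at or after $s+\Lambda$ at which no request is waiting or running.

**Step 5: Correctness of an EDF phase.** Run EDF from $t_0$ on the following unserved requests: the prompt requests of this gap, the intermediate requests released by $s+6\Lambda$, and the displaced requests. Each intermediate task contributes $O(1)$ requests, so by (4) these have total length $O(\varepsilon^2\Lambda)$.

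By (5), every seatless fast or intermediate request in this set is released in $(e-3\Lambda,s+\Lambda)$. Every request waiting at $t_0$ therefore has its seat still ahead, and is not yet due.

Suppose a deadline is missed. Take $I=[x,d]$ from Lemma 1, and let $t=|I|$. By (4), the fast requests due in $I$ have total length at most $t/2+\Lambda$. The intermediate requests and the blocker add at most $\Lambda$. There are four cases.

1. *$t\ge4\Lambda$.* Displaced requests add at most $16\Lambda$, and their windows fit in $I$ only if $t\ge40\Lambda$. Either way, the total is at most $t$.
2. *$t<4\Lambda$ and $x=t_0$.* There is no blocker, and $d<e-3\Lambda$. All counted requests have seats, which are disjoint and lie in $I$. The total is at most $t$.
3. *$\lambda/\varepsilon\le t<4\Lambda$ and $x>t_0$.* Fast requests total at most $t$ by (1), and the blocker is at most $2\varepsilon t$. Intermediate windows fit in $I$ only if $t\ge\varepsilon\Lambda$, and then they add $O(\varepsilon)t$.
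4. *$t<\lambda/\varepsilon$ and $x>t_0$.* Only fast windows fit in $I$. Without a blocker, (1) bounds the total by $t$. With a blocker, we use (3) with $\Delta_j(t)=\sum_{\text{fast }i\ne j}n_i(t)A_i$. This form of (3) also follows from (2) and Lemma 2(b), and the algorithm checks it.

Each case contradicts Lemma 1, so all deadlines are met.

Consequently, the work available during $[s+\Lambda,s+6\Lambda]$ is at most
$$\sum_{\text{fast}}\Big(\frac{5\Lambda}{2T_i}+2\Big)A_i+O(\varepsilon^2\Lambda)<5\Lambda .$$
Hence $t_1\le s+6\Lambda$. The phase therefore overlaps no server that kept its position and no seat of a fast job that is not prompt.

At $t_1$, all seatless and displaced requests of this gap have been served. Any other unserved request of the set is released after $t_1$, and its seat starts no earlier than its release. The table can thus resume at $t_1$. Every job finishes within $(2+O(\varepsilon))T_i$, and Lemma 3 gives a plan.

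**Step 6: Cost.** The constant $R=\sum_{\text{slow}}C_j/T_j+\varepsilon^{11}$ covers the heads and tails of slow and intermediate jobs.

For the remaining work, we bound the head rate, the critical rate and the tail rate by three periodic functions. They contain the table's head and tail for every fast frame, and rate $\rho$ during every table interval. During each interval $[e-11\Lambda,s+9\Lambda]$, we add $U/\varepsilon$, $\rho$ and $U/\varepsilon$ to them, respectively. We average these functions over slots, postpone them as in Lemma 3, and add them. The sum is the profile.

Its values are $O(1+U/\varepsilon)=O(\varepsilon^{-13})$, and its period has $H/g=\exp(O(\varepsilon^{-25}))$ slots. Its mean is at most
$$\sum_{\text{fast}}\frac{C_i}{T_i}+\rho\Big(V+\frac{2(L+1)\lambda}{H}\Big)+O(\varepsilon^6)\Big(1+\frac U\varepsilon\Big).$$
Since $U>\varepsilon^5$, the cost is $(1+O(\varepsilon))U$. The origin of the cycles was arbitrary, so the plan and profile can be shifted together. ∎

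### 5.3 Light Semaphores

A light semaphore cannot afford even the EDF phases. We give each of its tasks its own profile, so that a rare long section reserves a processor only rarely.

Order all profiles by nondecreasing period, with ties broken in a fixed way. Shifts of the profiles by multiples of their slot lengths are *separated* if the following holds for every profile: over its nonzero slots in one period, the earlier profiles of the same semaphore have total integral less than $\varepsilon g$. Earlier periods divide later ones, so the choice of period does not matter.

**Lemma 6.** *For a light semaphore, we can find a constant and one profile per task, of cost $(1+O(\varepsilon))U$, that cover a plan under any separated shifts. Each profile has values at most $1$ and $O(\varepsilon^{-2})$ nonzero slots per period.*

*Proof.* **Profiles.** Let $R=\sum C_j/T_j$. The period $\pi_j$ for $\tau_j$ is the power of two in $[T_j/\varepsilon,2T_j/\varepsilon)$. One period contains $\lceil\pi_j/T_j\rceil$ *pulses*. Their starts are evenly spaced and then rounded down to slot boundaries, so consecutive starts are at most $T_j+g$ apart.

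- If $A_j\le g/2$, a pulse is *short*. It is one slot of height $A_j/g$.
- Otherwise, a pulse is *long*. It has $m_j=\lceil A_j/g\rceil$ inner slots of height $A_j/(m_jg)>1/2$, and one slot of height $2\varepsilon$ at each end.

Pulses of one task are disjoint because $A_j\le\varepsilon^5T_j$ and $g\le\varepsilon T_j$. The profile has mean $(1+O(\varepsilon))A_j/T_j$. The bound on its nonzero slots follows from $A_j\le2\lambda$.

Under separated shifts, no later profile of the semaphore meets a long pulse. Hence long pulses are disjoint, and the short pulses inside one have total area less than $\varepsilon g$. In a slot outside the long pulses, the total area is at most $\varepsilon g+g/2\le g$, as one sees from the last profile that uses the slot.

**Plan.** All jobs are steady, with heads and tails starting at slot boundaries. After its head, a job waits for the next pulse of its task. Outside long pulses, the critical thread executes the sections whose pulses occupy the current slot.

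Call a task *urgent* if $T_i\le\lambda/\varepsilon$. One job from each urgent task amounts to at most $U\lambda/\varepsilon\le\varepsilon g$ work in total. In particular, urgent tasks have short pulses. A long pulse is used as follows.

1. In the first slot, one thread completes all unfinished urgent jobs.
2. The inner slots execute the long section, if it is waiting.
3. In the last slot, one thread completes all unfinished urgent jobs. It also executes the sections whose short pulses fell inside the long pulse.

In the first and last slots, urgent jobs have no other threads. The heights cover all this work.

**Response times.** A job that is not urgent needs $T_j+O(g)$ for its head and tail. It waits at most $T_j+g$ for a pulse, and its section ends at most $2\lambda+3g=O(\varepsilon)T_j$ after that pulse starts.

An urgent job whose first slot lies in a long pulse finishes within $2\lambda+4g\le(2+4\varepsilon)T_i$. Any other urgent job finishes undisturbed within $2T_i+O(g)$, unless a long pulse starts before it finishes. In that case, the first slot of the pulse completes it. ∎

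## 6 Algorithm to Schedule the Plans

The periods of the profiles may be spread over many scales, and their peaks may then coincide under every choice of shifts. We allow this and switch a profile off while the earlier profiles are too high. It suffices that each profile loses only a small part of each of its slots.

**Lemma 7.** *Let $X_1,\dots,X_n$ be nonzero profiles in order of nondecreasing period, with values at most $h$ and total mean $\mu$. Suppose $X_v$ has $K_v\le K$ nonzero slots per period, and the other profiles of its semaphore have total mean at most $\varepsilon^2/K_v$.*

*In time polynomial in $K$ and the description length, we can find separated shifts and a rule that declares each profile active or inactive at each time, such that:*

*(a) every profile is active for at least a fraction $1-\varepsilon$ of each of its nonzero slots;*

*(b) the active profiles always sum to at most $(1+O(\varepsilon))\mu+O\big((h/\varepsilon)\ln(K/\varepsilon)\big)$.*

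*Proof.* We choose the shifts $\varphi_v$ in order. Let $W_0=1$ and
$$W_v(t)=W_{v-1}(t)\Big(1+\frac\varepsilon hX_v(t-\varphi_v)\Big),\qquad\Theta_v=\frac K{\varepsilon^2}\,\overline{W_{v-1}} .$$
Profile $v$ is active at $t$ if $W_{v-1}(t)<\Theta_v$.

**Choice of a shift.** Let $X_v$ have period $\pi$ and slot length $g$. The period of $W=W_{v-1}$ divides $\pi$. Let $Y$ be the sum of the earlier shifted profiles of the same semaphore. For $\varphi\in\{0,g,\dots,\pi-g\}$, let $E(\varphi)$ be the union of the nonzero slots of $X_v(\cdot-\varphi)$ in one period. Define
$$F_1=\frac{\overline{X_v(\cdot-\varphi)\,W}}{\overline{X_v}\ \overline W},\qquad F_2=\frac1{\varepsilon g}\int_{E(\varphi)}\frac W{\Theta_v},\qquad F_3=\frac1{\varepsilon g}\int_{E(\varphi)}Y .$$
Averaged over $\varphi$, the function $F_1$ equals $1$, and $F_2$ and $F_3$ are at most $\varepsilon$. Choose $\varphi_v$ with
$$F_1+2F_2+2F_3\le1+4\varepsilon .$$
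Then $F_3<1$, which is separation. Also $F_2<1$, so the profile is inactive for less than $\varepsilon g$ time within $E(\varphi_v)$. This proves (a).

**Load.** From $F_1\le1+4\varepsilon$ we get
$$\overline{W_v}\le\overline{W_{v-1}}\Big(1+(1+4\varepsilon)\frac\varepsilon h\overline{X_v}\Big),\qquad\text{so}\qquad\ln\overline{W_v}\le(1+4\varepsilon)\frac{\varepsilon\mu}h .$$
Let $v$ be the last profile that is active at time $t$. Since $\ln(1+y)\ge y/(1+\varepsilon)$ for $0\le y\le\varepsilon$,
$$\sum_{w\le v}X_w(t-\varphi_w)\le h+(1+\varepsilon)\frac h\varepsilon\ln\Theta_v .$$
Substituting $\Theta_v$ proves (b).

**Computation.** We find $\varphi_v$ by bisection, keeping the half with the smaller average of $F_1+2F_2+2F_3$. An average over consecutive shifts is a linear combination of $O(K)$ integrals of $W$ and $Y$ over intervals. The integrals of $Y$ are computed profile by profile.

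For $W$, put $G_v(x)=\int_0^xW_v$. Store $G_v$ and $G_{v-1}$ at the $O(K)$ breakpoints of the shifted $X_v$ in one period, including the ends of the period. Between breakpoints, $W_v$ is a constant multiple of $W_{v-1}$. After reducing $x$ modulo the period, evaluating $G_v$ therefore takes just one evaluation of $G_{v-1}$. All numbers have polynomial length. ∎

*Proof of Theorem 1.* Assume $M\ge\varepsilon^{-40}$, with $\varepsilon$ as in Section 3. Apply Lemmas 4–6 to all semaphores. If any check fails, the task set is infeasible. The correctness of the plans relies only on the checked conditions: Lemma 2(a), inequality (3), and the lateness of the tables.

Apply Lemma 7 with $h=O(\varepsilon^{-13})$ and $K=\exp(O(\varepsilon^{-25}))$. Its hypothesis is vacuous for a moderate semaphore. For a light one, it holds because $O(\varepsilon^{-2})\cdot O(\varepsilon^5)\le\varepsilon^2$. The constants and the active profiles then always sum to at most
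$$(1+O(\varepsilon))M+O(\varepsilon^{-39})=(1+O(\varepsilon))M .$$

Consider a slot of one semaphore, and let $Z=R+\sum X_v$ be its cover in that slot. At time $t$ in the slot, let $Z'(t)$ be the same sum without the inactive profiles. Give a thread of length $\ell$ the rate
$$\frac{\ell}{gZ}\cdot\frac{Z'(t)}{1-\varepsilon}.$$
By Lemma 7(a), the thread receives at least $\ell$ during the slot. Its rate never exceeds $\rho/(1-\varepsilon)$. The lengths of the threads sum to at most $gZ$, so the rates of all threads of all semaphores sum to at most $(1+O(\varepsilon))M$.

All rates are constant between consecutive multiples of the smallest slot length. In each such interval, McNaughton's rule realizes them on $M$ processors of speed $1+O(\varepsilon)$. The threads are independent by Definition 1, so the schedule is legal. It meets all deadlines of the stretched system. Undoing the stretch gives speed $2+O(\varepsilon)$, and dividing $\varepsilon$ by a constant gives the stated bounds.

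For $N$ tasks, the linear programs, checks and tables have size polynomial in $N$ times a function of $\varepsilon$. The accuracy required from the Hall–Shmoys algorithm is bounded below in terms of $\varepsilon$ alone. Lemma 7 depends only logarithmically on the periods.

At run time, the protocol is invoked once per smallest slot. It advances the plans, evaluates the products $W_v$, and applies McNaughton's rule. This proves the complexity claims. ∎

## 7 Conclusion

For implicit-deadline sporadic tasks with one critical section per job, our findings are as follows.

- Not knowing the release times costs a speedup of exactly $2$ in the worst case, for every number of processors.
- Under global preemptive scheduling, the factor $2+\varepsilon$ is reachable in polynomial time for fixed $\varepsilon$ once $M\ge c\,\varepsilon^{-40}$. On such platforms, the guarantee that Chen et al. [7] proved for frame-based tasks holds for arbitrary periods and sporadic releases.
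- Withholding free semaphores, which [7] suggested as a direction for protocol design, is necessary for any bounded factor.

For smaller $M$, Theorem 1 gives speed $2+\varepsilon$ only if the platform is enlarged to the threshold. Whether polynomial time suffices without this enlargement remains open. So does the best factor when lock holders cannot be preempted.

## References

[1] L. Sha, R. Rajkumar, and J. P. Lehoczky. Priority inheritance protocols: An approach to real-time synchronization. *IEEE Trans. Computers*, 1990.

[2] B. B. Brandenburg. Multiprocessor real-time locking protocols: A systematic review. arXiv:1909.09600, 2019.

[3] B. Andersson and A. Easwaran. Provably good multiprocessor scheduling with resource sharing. *Real-Time Systems*, 2010.

[4] W.-H. Huang, M. Yang, and J.-J. Chen. Resource-oriented partitioned scheduling in multiprocessor systems: How to partition and how to share? *RTSS*, 2016.

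[5] G. von der Brüggen, J.-J. Chen, W.-H. Huang, and M. Yang. Release enforcement in resource-oriented partitioned scheduling for multiprocessor systems. *RTNS*, 2017.

[6] K. Agrawal, S. Baruah, J. T. Fineman, A. Marchetti-Spaccamela, and J. Zhao. Analysis of EDF for real-time multiprocessor systems with resource sharing. *ECRTS*, 2025.

[7] J.-J. Chen, G. von der Brüggen, J. Shi, and N. Ueter. Dependency graph approach for multiprocessor real-time synchronization. *RTSS*, 2018. arXiv:1809.02892.

[8] J. Shi, N. Ueter, G. von der Brüggen, and J.-J. Chen. Multiprocessor synchronization of periodic real-time tasks using dependency graphs. *RTAS*, 2019.

[9] J.-J. Chen, J. Shi, G. von der Brüggen, and N. Ueter. Scheduling of real-time tasks with multiple critical sections in multiprocessor systems. arXiv:2007.08302, 2020.

[10] A. K. Mok. *Fundamental Design Problems of Distributed Systems for the Hard-Real-Time Environment.* PhD thesis, MIT, 1983.

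[11] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.

[12] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1981.

[13] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 1990.

[14] P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *J. Computer and System Sciences*, 1988.

[15] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 1959.

[16] L. A. Hall and D. B. Shmoys. Jackson's rule for single-machine scheduling: Making a good heuristic better. *Mathematics of Operations Research*, 1992.

[17] K. Jeffay, D. F. Stanat, and C. U. Martel. On non-preemptive scheduling of periodic and sporadic tasks. *RTSS*, 1991.
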